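# Simpler Proofs for Two Families of Facets of the Clique Partitioning Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Letchford and Sørensen showed that the generalised odd wheel and generalised 2-chorded odd cycle inequalities are valid for the clique partitioning polytope, and that they define facets when the underlying node sets have suitable sizes. We give short, self-contained proofs of these results. Validity follows from a greedy colouring for the first family and from one splitting operation for the second. Both facet proofs use only the merging of two cliques, and both work under weaker size conditions than before. For the second family our condition is also necessary. It follows that a conjecture of Letchford and Sørensen is true for cycles of odd length and false for cycles of even length.

**Key Words:** clique partitioning problem; polyhedral combinatorics; facets

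## 1 Introduction

Let $G=(V,E)$ be the complete graph on $n$ nodes. Given edge weights, the *clique partitioning problem* asks for a partition of $V$ into sets, called *cliques*, that maximises the total weight of the edges lying within cliques. A partition is encoded by the vector $x\in\{0,1\}^E$ in which $x_{uv}=1$ exactly when $u$ and $v$ share a clique. The convex hull of these vectors is the *clique partitioning polytope* $P_n$.

The main result of Letchford & Sørensen [6] is that two families of inequalities are valid for $P_n$ and, under conditions on the sizes of the node sets involved, define facets. It consists of their Theorems 2–5. We reprove all four statements in full, without relying on any earlier validity, facet or lifting theorem. Section 2 describes the earlier work and the ideas that we borrow from it. Sections 3 and 4 each treat one family, first its validity and then its facets.

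Our notation is as follows. For $y\in\mathbb{R}^E$ and disjoint sets $A,B\subseteq V$, we write $y(A)$ for the sum of $y_e$ over the edges within $A$, and $y(A:B)$ for the sum over the edges between $A$ and $B$. Braces around single nodes are omitted. A clique with one node is *trivial*. The sets $S_1,\dots,S_c\subseteq V$ are always disjoint and non-empty, with indices read modulo $c$. Their union is $W$, and $N=|W|$. A *transversal* is a set $T=\{v_1,\dots,v_c\}$ with $v_k\in S_k$ for all $k$.

## 2 Literature Review

Grötschel & Wakabayashi [3] found several families of facets of $P_n$, including the *2-partition* and *2-chorded odd cycle* inequalities. The *odd wheel* inequalities are due to Chopra & Rao [2], and Sørensen [7] extended them by replacing each rim node with a set. Facets of $P_n$ can be carried to larger $n$ by *trivial lifting* [1]. More recently, Irmai *et al.* [5] determined which $q$-chorded cycle inequalities define facets.

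The two families of [6] are as follows. Let $c=2r+1\ge3$, and let $H\subseteq V\setminus W$ have size $h\ge1$. The *generalised odd wheel* (GOW) inequality is

$$\sum_{k=1}^c\Big(x(H:S_k)-x(S_k)-x(S_k:S_{k+1})\Big)-r\,x(H)\le rh. \tag{1}$$

For any $c\ge5$ and odd $N$, the *generalised 2-chorded odd cycle* (G2COC) inequality is

$$\sum_{k=1}^c\Big(x(S_k:S_{k+1})-x(S_k)-x(S_k:S_{k+2})\Big)\le\frac{N-1}{2}. \tag{2}$$

It is shown in [6] that both are valid, that (1) defines a facet if $|S_k|>\lfloor h/2\rfloor$ for all $k$, and that (2) defines a facet if the $S_k$ have equal sizes. We know of no other proofs of these results.

The validity proof for (1) in [6] pads the graph with extra nodes, normalises the partition by exchanges, and then sums 2-partition inequalities. We replace all of this with one count, the familiar greedy argument for Turán's theorem [8]. The validity proof for (2) in [6] uses four successive reductions, followed by the 2-partition inequalities. We observe that the last reduction, splitting off a pair of nodes, needs no preparation and suffices alone. The quadratic form behind this argument is one of the copositive forms of Hoffman & Pereira [4], although we do not use their theorem.

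The partitions in our facet proofs are of the kinds used in [6], built from stable sets for (1) and from matchings for (2). The simplification is to set aside an arbitrary transversal first, and to arrange the other nodes of $W$ once and for all. This removes the appeals in [6] to trivial lifting and to the facet theorems for 2-partition and 2-chorded odd cycle inequalities. Our facet proof for (2) is about as long as the original, but it includes the case quoted there from [3], and indeed every case in which (2) defines a facet. Its device of following sign changes around an odd cycle also appears in [5].

We use the standard indirect method. Write the valid inequality in question as $a^Tx\le b$ and, following [6], call a partition a *root* if it attains equality. The polytope $P_n$ is full-dimensional, as it contains the origin and the unit vectors. Hence the inequality defines a facet if and only if it has a root and every equation $\alpha^Tx=\beta$ satisfied by all roots has $\alpha=\lambda a$ for some $\lambda$. All our information about $\alpha$ will come from one standard observation.

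**Lemma 1 (Merging).** *Suppose that all roots satisfy $\alpha^Tx=\beta$. If $A$ and $B$ are two cliques of a root and $a(A:B)=0$, then $\alpha(A:B)=0$.*

*Proof.* Merging $A$ and $B$ gives another root, and changes $\alpha^Tx$ by $\alpha(A:B)$. □

## 3 Generalised Odd Wheel Inequalities

In this section, $a$ is the coefficient vector of (1). Let $F$ be the graph on $W$ in which two nodes are adjacent if they lie in the same set $S_k$ or in consecutive sets. Within $W$, the edges of $F$ have coefficient $-1$ and all other edges have coefficient $0$. A stable set of $F$ has at most $r$ nodes.

**Theorem 1.** *For every odd $c\ge3$, the GOW inequality (1) is valid for $P_n$.*

*Proof.* Let $C$ be a clique of a partition, and put $p=|C\cap H|$ and $U=C\cap W$. Go through the nodes $v\in U$ in any order, giving each the least colour $\ell(v)\in\{0,1,2,\dots\}$ not used on an earlier neighbour in $F$. Then $v$ has at least $\ell(v)$ earlier neighbours, so $U$ spans at least $\sum_{v\in U}\ell(v)$ edges of $F$. Each colour class is stable, and so has at most $r$ nodes. Therefore

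$$a(C)\le\sum_{v\in U}\big(p-\ell(v)\big)-r\binom p2\le r\sum_{j=0}^{p-1}(p-j)-r\binom p2=rp.$$

Summing over the cliques gives (1). □

A transversal induces a cycle on $2r+1$ nodes in $F$. Deleting any one of its nodes leaves a path that splits into two stable $r$-sets. In particular, any two nodes of a transversal are avoided by one of its stable $r$-sets.

**Theorem 2.** *The GOW inequality (1) defines a facet of $P_n$ if $F$ contains a transversal and $h-1$ stable $r$-sets, all pairwise disjoint. This condition holds whenever $|S_k|>\lfloor h/2\rfloor$ for all $k$.*

*Proof.* For the second statement, take $\lfloor h/2\rfloor+1$ disjoint transversals. Keep one, and take two disjoint stable $r$-sets from each of the others. This gives $2\lfloor h/2\rfloor\ge h-1$ stable sets.

For the first statement, note that the transversal $T$ can be prescribed freely, by permuting nodes within each $S_k$. Choose any stable $r$-set in $T$, so that we have $h$ disjoint stable $r$-sets. Add one node of $H$ to each of them, in any order, and leave all other nodes in trivial cliques. The result is a root, which we call *basic*. Let $\alpha^Tx=\beta$ hold for all roots.

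*Edges with coefficient zero.* Let $v,w\notin H$ with $a_{vw}=0$. Choose $T$ to contain $\{v,w\}\cap W$, and choose its stable set to avoid $v$ and $w$. Both nodes are then in trivial cliques, so Lemma 1 gives $\alpha_{vw}=0$. If $u\in H$ and $z\notin H\cup W$, merging $z$ with the clique of $u$ now gives $\alpha_{uz}=0$.

*Edges of $F$, and edges between $H$ and $W$.* Suppose that, in a basic root, $w\in W$ is in a trivial clique and has exactly one neighbour $v$ in one of the $h$ stable sets, say $I$. We may assign any $u\in H$ to $I$. Then $a(w:I\cup\{u\})=1-1=0$, so Lemma 1 and the previous step give

$$\alpha_{uw}=-\alpha_{vw}\qquad(u\in H). \tag{3}$$

This situation can be arranged for any $v,w$ in consecutive sets, in either order. Indeed, take $T$ to contain both, list its cycle starting at $v$ and ending at $w$, and let $I$ consist of the nodes in positions $1,3,\dots,c-2$. Thus $\alpha_{uv}=-\alpha_{vw}=\alpha_{uw}$ for all such pairs and all $u\in H$. These pairs form a connected graph on $W$. Hence there is a $\lambda$ such that $\alpha_e=\lambda$ between $H$ and $W$, and $\alpha_e=-\lambda$ between consecutive sets.

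If $v,w$ lie in the same $S_k$, take $T$ to contain $v$. By choosing its stable set to include or to avoid $v$, we ensure that exactly one of $v,w$ is in a trivial clique. The two nodes have the same neighbours in $F$ apart from each other. So (3) applies, possibly with $v$ and $w$ interchanged, and $\alpha_{vw}=-\lambda$.

*Edges within $H$.* Let $u,u'\in H$ be distinct. Assign $u'$ to one of the $h-1$ stable sets outside $T$, and $u$ to the stable set in $T$ that meets the same sets $S_k$. The resulting cliques $A$ and $B$ have $a(A:B)=2r-r-r=0$, so $\alpha(A:B)=0$. We already know that $\alpha_e=\lambda a_e$ for every edge between $A$ and $B$ except $uu'$, so this holds for $uu'$ too. Hence $\alpha=\lambda a$. □

The hypothesis of Theorem 2 is strictly weaker than that of [6]. For example, it holds when $c=5$, $h=2$ and the set sizes are $2,1,2,1,1$. We do not obtain a necessary and sufficient condition for this family.

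## 4 Generalised 2-Chorded Odd Cycle Inequalities

From now on, $c\ge5$, $N$ is odd and $a$ is the coefficient vector of (2). Call an edge *positive* if its coefficient is $1$. Consider a positive edge $e=\{u,v\}$, with $u\in S_k$ and $v\in S_{k+1}$, and a node $w\notin e$. If $w\in S_{k-1}\cup\dots\cup S_{k+2}$, then $a_{wu}$ and $a_{wv}$ are $1$ and $-1$ in some order. For any other $w$, neither is positive, and both vanish unless $w\in S_{k-2}\cup S_{k+3}$. Thus

$$a(w:e)\le0,\quad\text{with equality if } w\notin S_{k-2}\cup S_{k+3}. \tag{4}$$

**Theorem 3.** *For every $c\ge5$ and odd $N$, the G2COC inequality (2) is valid for $P_n$.*

*Proof.* Take any partition. As long as some clique $C$ with $|C|>2$ contains a positive edge $e$, split $C$ into $e$ and $C\setminus e$. By (4), this never decreases $a^Tx$. At the end, the positive edges lying within cliques form a matching $M$ on $W$. Hence $a^Tx\le|M|\le(N-1)/2$. □

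For odd $c$, define the integers

$$m_k=\frac{N-1}{2}-\big(|S_{k+2}|+|S_{k+4}|+\dots+|S_{k+c-1}|\big)\qquad(k=1,\dots,c).$$

The sums in $m_{k-1}$ and $m_k$ together count every set except $S_k$ once, so $m_{k-1}+m_k=|S_k|-1$.

**Theorem 4.** *Let $c\ge5$ and let $N$ be odd. The G2COC inequality (2) defines a facet of $P_n$ if $c$ is odd and $m_k\ge0$ for all $k$. This condition holds whenever the $S_k$ have equal sizes.*

*Proof.* If all sets have size $d$, then $c$ and $d$ are odd because $N=cd$, and $m_k=(d-1)/2$. This proves the second statement.

For the first, fix any transversal $T=\{v_1,\dots,v_c\}$ and put $e_j=\{v_j,v_{j+1}\}$. Partition $W\setminus T$ into pairs, using $m_k$ pairs between $S_k$ and $S_{k+1}$ for each $k$. Adding the pairs $e_{i+1},e_{i+3},\dots,e_{i+c-2}$ gives a root $R_i$, in which $v_i$ and the nodes outside $W$ are in trivial cliques. Let $\alpha^Tx=\beta$ hold for all roots, and write $\alpha_{i,j}$ for $\alpha_{v_iv_j}$.

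*Edges between different sets.* We claim that, for all $i$,

$$\alpha_{i,i+t}+\alpha_{i,i+t+1}=0\qquad(1\le t\le c-2,\ \ t\ne2,\,c-3). \tag{5}$$

The left-hand side is $\alpha(v_i:e_{i+t})$, and $a(v_i:e_{i+t})=0$ for these $t$ by (4). If $t$ is odd, merge $v_i$ with $e_{i+t}$ in $R_i$. If $t$ is even, merge $e_i$ with $e_{i+t}$ in $R_{i-1}$, noting that $a(v_{i+1}:e_{i+t})=\alpha(v_{i+1}:e_{i+t})=0$ by the odd case. Either way, Lemma 1 gives (5).

The cases $t=1$ and $t=c-2$, the latter with $i+2$ in place of $i$, give $\alpha_{i,i+1}=-\alpha_{i,i+2}=\alpha_{i+1,i+2}$. So there is a $\lambda$ with $\alpha_{i,i+1}=\lambda$ and $\alpha_{i,i+2}=-\lambda$ for all $i$.

If $c\ge7$, the other cases say that each term of the sequence $\alpha_{i,i+3},\dots,\alpha_{i,i+c-3}$ is the negative of the one before. The number of terms is even, so $\alpha_{i,i+3}=-\alpha_{i-3,i}$. Applying this identity $c$ times gives $\alpha_{i,i+3}=-\alpha_{i,i+3}$, and hence the whole sequence vanishes.

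Thus $\alpha=\lambda a$ on the edges within $T$. Two transversals that differ in one node share a positive edge, so $\lambda$ does not depend on $T$.

*The remaining edges.* Every node $u$ is in a trivial clique of some $R_i$, for a suitable $T$. Merging it with any other node $z\notin W$ gives $\alpha_{uz}=0$. If $u$ and $v$ lie in the same $S_k$, merging $u$ with the pair $\{v,w\}$ containing $v$ gives $\alpha_{uv}=-\alpha_{uw}=-\lambda$. Hence $\alpha=\lambda a$. □

This completes the proof of the four theorems of [6]. The splitting argument also yields the converse of Theorem 4.

**Theorem 5.** *Let $c\ge5$ and let $N$ be odd. If $c$ is even, or if $c$ is odd and some $m_k$ is negative, then (2) does not define a facet of $P_n$.*

*Proof.* There is a set $A\subset W$ with $|A|>N/2$ that contains no positive edge. For even $c$, take the larger of $S_1\cup S_3\cup\dots\cup S_{c-1}$ and $S_2\cup S_4\cup\dots\cup S_c$. If $m_k<0$, take $S_{k+2}\cup S_{k+4}\cup\dots\cup S_{k+c-1}$. Put $B=W\setminus A$, so that $|B|\le(N-1)/2$.

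By the proof of Theorem 3, the cliques of any root contain a matching of $(N-1)/2$ positive edges. Each of these edges meets $B$. They must therefore match all of $B$ into $A$, leaving one node of $A$ uncovered. So a clique with $p$ nodes in $B$ has $q\in\{p,p+1\}$ nodes in $A$, and in both cases $pq-\binom p2-\binom q2=p$. Summing over the cliques, we find that every root satisfies

$$x(A:B)-x(A)-x(B)=|B|. \tag{6}$$

The coefficients of (6) have product $-1$ on every triangle in $W$. For a transversal $\{v_1,\dots,v_c\}$, the coefficients of (2) have product $-1$ on $v_1v_2v_3$, but product $0$ or $1$ on $v_1v_2v_4$. The two coefficient vectors are therefore not proportional. □

Letchford & Sørensen [6] conjectured that (2) defines a facet whenever

$$\sum_{q=0}^{p-1}|S_{k+2q}|\le\sum_{q=0}^{p}|S_{k+2q-1}|\qquad(k=1,\dots,c;\ \ p=1,\dots,\lfloor c/2\rfloor). \tag{7}$$

**Corollary.** *The conjecture is true for every odd $c\ge5$ and false for every even $c\ge6$.*

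*Proof.* For odd $c$ and $p=(c-1)/2$, the two sides of (7) sum to the odd number $N$, so (7) says that $m_{k-2}\ge0$. Theorem 4 then applies. For even $c$, the sizes $4,3,3,\dots,3$ have an odd sum and satisfy (7), but by Theorem 5 they do not give a facet. □

Theorem 5 also shows that $c=6$ must be excluded from the remark in [6] that (2) defines a facet when $5\le c\le7$ and all set sizes are $3$ or $4$.
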